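# A Counting Proof for the Economic Model of Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar, Pomatto and Sandroni study an expert who reports a finitely additive probability on binary sequences and may randomize among finitely many reports. If a test rejects every truthful report with probability at most ε, then for each δ > 0 an ignorant expert can keep his risk of rejection at most ε + δ on every sequence. If ε > 0 and the error bound is required only for inductive reports, then a non-manipulable test exists. This paper gives a short, self-contained proof of both statements. The original proof of the first uses Fan's minimax theorem, the Banach–Alaoglu theorem and the Riesz representation theorem. Here they are replaced by one application of Zorn's lemma and a count of overlaps in finite lists of events.

## 1 Introduction

An empirical test is of little use if someone who knows nothing can count on passing it. Al-Najjar, Pomatto and Sandroni (2013), henceforth APS, connect this concern to Hume's problem of induction. In their model a forecaster, Bob, hands a finitely additive measure to a tester, Alice. If her test is likely to pass every truthful forecaster, including those who doubt induction, then an ignorant Bob is likely to pass it whatever the data turn out to be. If she need only protect forecasters who accept induction, then she can design a test under which every strategy of Bob fails on some finite history.

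Almost all of the mathematical difficulty lies in the first statement. APS set up a game against Nature and place Nature's strategies in the dual of a Banach space. They establish compactness and continuity in the weak\* topology, and then invoke an infinite-dimensional minimax theorem.

The proof given here uses no topology, vector spaces, convexity or duality. Suppose that Bob cannot manipulate the test. Put a price slightly above the test's error level on each rejection set. Then raise the prices of all events as far as possible, subject to one rule: no finite bundle of bets may cost more than it can ever pay. Deleting, splitting and merging bets shows that the final prices form a probability measure. This measure gives too much probability to its own rejection set, which is a contradiction.

Section 1.1 discusses earlier work and section 2 recalls the model. Sections 3 and 4 state the results for countably many paths and for all paths. Section 5 concludes, and the Appendix contains the complete proofs.

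### 1.1 Related Literature

The manipulation of empirical tests has been studied by Foster and Vohra (1998), Lehrer (2001), Sandroni (2003) and Shmaya (2008), among others. The propositions and theorems below are due to APS and keep their numbering (see also Al-Najjar, Pomatto and Sandroni (2014)). The combination of Fan's (1953) theorem with weak\* compactness is used again by Pomatto, Al-Najjar and Sandroni (2014) and, for a different testing problem, by Larsson, Ramdas and Ruf (2026). The non-manipulable test below is the one built by APS, who refer to Olszewski and Sandroni (2011) for a related idea. That half of their argument was already elementary, and I only condense it.

Counting overlaps in lists of sets is the idea behind Kelley's (1959) intersection number. The statement of Lemma 1 below is a version of his theorem, and of the theorem of Schmeidler (1967) and Kannai (1969) on cores of balanced games. Kelley's theorem has been proved by Hahn–Banach (see Jech (2017)), by linear programming duality with Tychonoff's theorem (Aversa and Bhaskara Rao (2002)), and by minimax (Cassese (2019)). Quoting any of these results would only relocate the difficulty, so none is used.

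The closest arguments obtain additivity from an extremal object supplied by Zorn's lemma. The usual construction of ultrafilters does this, as does the proof of Hahn–Banach through minimal sublinear functionals (see Simons (1970)). Nearest to this paper, de Cooman and Quaeghebeur (2012, sections 2.4 and 3.1), following Couso and Moral (2011), enlarge a cone of gambles to a maximal one. They show that it contains each nonzero gamble or its negative, convert it into a functional, and observe that the functional is linear and so defines a probability. I borrow the maximality idea but apply it to prices of events, so that the maximal object is already the measure. I have not seen the resulting counting argument elsewhere.

## 2 Basic Concepts

### 2.1 Setup

A *path* is an element of $\{0,1\}^\infty$. Fix a σ-algebra $\Sigma$ containing all finite cylinders. The set $X$ of possible paths is either a countable dense set $\Omega$ (section 3) or all of $\{0,1\}^\infty$ (section 4). Singletons belong to $\Sigma$, so $X\in\Sigma$ in both cases.

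An *event* is a member of $\Sigma$ contained in $X$. For $\omega\in X$, the *cylinder* $\omega^t$ consists of the paths in $X$ that agree with $\omega$ through period $t$. A *measure* is a finitely additive probability on the events, and $\Delta(X)$ is the set of measures. Equivalently, a measure is a finitely additive probability on $\Sigma$ that gives $X$ probability one. Write $\Delta$ for $\Delta(\{0,1\}^\infty)$.

### 2.2 Induction

A path can be read as a universal law. An inductive forecaster becomes nearly sure of the law as confirming instances accumulate.

**Definition 1** A measure $P\in\Delta(\Omega)$ is *inductive* if $P(\{\omega\}\mid\omega^t)\to1$ for all $\omega\in\Omega$. These measures form the set $\Delta_i(\Omega)$.

The proofs condition only on cylinders of positive probability, so any convention for null cylinders may be adopted.

### 2.3 Empirical tests

**Definition 2** A *test* assigns to each measure $P$ an event $R^P$, the set of paths on which $P$ is rejected. It is a *rejection test* if each $R^P$ is a union of cylinders.

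**Definition 3** Given $\Lambda\subseteq\Delta(X)$, a test *$\Lambda$-controls for type-I error with probability $1-\epsilon$* if $P(R^P)\le\epsilon$ for all $P\in\Lambda$.

### 2.4 Strategic forecasting

A *strategy* is a lottery $\zeta$ over finitely many measures. It is *uniform* if it draws an entry at random from a finite list of measures, possibly with repetitions, giving each entry the same chance.

**Definition 4** A strategy $\zeta$ *manipulates* a test with probability $q$ if $\zeta(\{P:\omega\notin R^P\})\ge q$ for all $\omega\in X$.

**Definition 5** A rejection test is *non-manipulable* if, for each strategy $\zeta$, some cylinder is contained in $R^P$ for all $P$ in the support of $\zeta$.

## 3 Induction and falsification

First let $X=\Omega$.

**Proposition 1** *Let $\epsilon\in[0,1)$ and $\delta\in(0,1-\epsilon]$. If a test $\Delta(\Omega)$-controls for type-I error with probability $1-\epsilon$, then some uniform strategy manipulates it with probability $1-\epsilon-\delta$.*

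**Proposition 2** *For each $\epsilon\in(0,1]$, some non-manipulable rejection test $\Delta_i(\Omega)$-controls for type-I error with probability $1-\epsilon$.*

To see the idea behind Proposition 1, think of an event as a ticket that pays one dollar if the event occurs. Suppose that no uniform strategy works. Then, among any $k\geq 1$ rejection sets, more than $(\epsilon+\delta)k$ share a path. So these tickets can be priced at $\epsilon+\delta$ each without any bundle costing more than its best payout.

Once prices have been raised as far as this constraint allows, every ticket belongs to a bundle for which the constraint nearly binds. Now, tickets on two disjoint events together pay exactly what one ticket on their union pays. If the two prices differed, we could exchange the cheaper for the dearer in a nearly binding bundle and violate the constraint. Hence prices are additive.

For Proposition 2, Alice fixes a law and rejects Bob if it first fails after a deadline that depends on his report. An inductive Bob considers a late first failure unlikely. A strategy involves only finitely many deadlines, and the law may fail after all of them.

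## 4 The general case

Now let $X=\{0,1\}^\infty$. A *horizon* is an increasing, unbounded sequence $(\kappa_t)$ of natural numbers.

**Definition 6** A measure $P\in\Delta$ is *inductive in de Finetti's framework* if $P(\{\omega\}\mid\omega^t)\to1$ along each path $\omega$ such that

$$P(\omega^{t+\kappa_t}\mid\omega^t)\to1\quad\text{for all horizons }(\kappa_t).\tag{1}$$

These measures form the set $\Delta_i$. The next two theorems are the main result of APS.

**Theorem 1** *Let $\epsilon\in[0,1)$ and $\delta\in(0,1-\epsilon]$. If a test $\Delta$-controls for type-I error with probability $1-\epsilon$, then some uniform strategy manipulates it with probability $1-\epsilon-\delta$.*

**Theorem 2** *For each $\epsilon\in(0,1]$, some non-manipulable rejection test $\Delta_i$-controls for type-I error with probability $1-\epsilon$.*

Each theorem is proved together with the corresponding proposition. Theorem 1 covers all tests, not only rejection tests, and its proof works unchanged for any algebra of subsets of a nonempty set.

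## 5 Conclusion

The relation between induction and testability found by APS can be established without functional analysis. Unless Bob can manipulate a test, every finite list of its rejection sets overlaps heavily. Raising prices turns these overlaps into a measure for which the test exceeds its error bound. Zorn's lemma is the only result quoted in the proof, and the remark at the end of the Appendix shows that some form of choice is unavoidable.

## 6 Appendix: Proofs

A *list* is a finite, possibly empty, sequence $L=(E_1,\dots,E_k)$ of events, with repetitions allowed. Its *overlap* is

$$d(L)=\max_{\omega\in X}\#\{i:\omega\in E_i\}.$$

For a function $p$ from events to $[0,\infty)$, write $p(L)=\sum_i p(E_i)$. Call $p$ *admissible* if $p(L)\le d(L)$ for every list $L$. One-entry lists show that admissible functions are bounded by 1.

**Lemma 1** *If $p$ is admissible, then some measure $P$ satisfies $P(E)\ge p(E)$ for all events $E$.*

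**Proof.** The pointwise supremum of a nonempty chain of admissible functions is admissible. Indeed, on the finitely many events of a given list, a single member of the chain comes as close to the supremum as we wish. By Zorn's lemma there is a pointwise maximal admissible function $P\ge p$. We show that it is a measure.

Call $d(L)-P(L)$ the *slack* of $L$. Slack is never negative. Fix $\eta>0$. By maximality, raising any one value $P(E)$ by $\eta$ violates the constraint of some list. That is:

> (∗) For every event $E$, some list contains $n\ge1$ copies of $E$ and has slack less than $n\eta$.

Let $E$ and $F$ be disjoint events, and put $g=P(E\cup F)-P(E)-P(F)$. Exchanging an entry $E\cup F$ for two entries $E$ and $F$, or the reverse, does not change the overlap of a list.

*Delete.* Take the list given by (∗) for $X$, and delete its $n$ copies of $X$. The overlap falls by $n$, so the new slack is less than $n\eta-n+nP(X)$. Hence $P(X)>1-\eta$.

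*Split.* Take the list given by (∗) for $E\cup F$, and split each of its $n$ copies into $E$ and $F$. The new slack is less than $n\eta+ng$. Hence $g>-\eta$.

*Merge.* Take the lists given by (∗) for $E$ and for $F$, with $n$ and $m$ copies respectively. Concatenate $m$ repetitions of the first list and $n$ of the second. The overlap of a concatenation is at most the sum of the overlaps, so the result has slack less than $2mn\eta$. Merge $mn$ copies of $E$ with $mn$ copies of $F$ in pairs. The new slack is less than $2mn\eta-mng$. Hence $g<2\eta$.

Since $\eta$ was arbitrary, $P(X)=1$ and $g=0$. ∎

**Proof of Proposition 1 and Theorem 1.** Let $c=\epsilon+\delta$, and suppose that no uniform strategy manipulates the test with probability $1-c$. Set $p(E)=c$ if $E$ is the rejection set of some measure, and $p(E)=0$ otherwise.

To see that $p$ is admissible, take a list $L$ and let $R^{Q_1},\dots,R^{Q_k}$ be those of its entries that are rejection sets. If $k=0$ then $p(L)=0$. Otherwise, on some path, the uniform strategy on $Q_1,\dots,Q_k$ is rejected with probability greater than $c$. That path lies in more than $ck$ entries of $L$, so $d(L)>ck=p(L)$.

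Lemma 1 gives a measure $P\ge p$. Then $P(R^P)\ge c>\epsilon$, contrary to the control of type-I error. ∎

**Proof of Proposition 2 and Theorem 2.** Fix $\omega\in X$. For $t\ge1$ let

$$D_t=\omega^t\setminus\omega^{t+1},\qquad B_t=\omega^t\setminus\{\omega\}=\bigcup_{s\ge t}D_s.$$

Each $D_t$ is a nonempty cylinder, because outcomes are binary and $X$ is dense. Given a measure $P$, let $t_P$ be the least $t$ with $P(B_t)\le\epsilon$, or $t_P=1$ if there is none. Then $R^P=B_{t_P}$ defines a rejection test. If $m$ is the largest $t_P$ in the support of a strategy, then $D_m\subseteq R^P$ for every $P$ in that support. So the test is non-manipulable.

It remains to show that $P(B_t)\to0$ when $P$ is inductive. The sequence $P(\omega^t)$ decreases to a limit $\gamma$. If $\gamma=0$ we are done. If $\gamma>0$, then $P(\omega^{t+\kappa_t}\mid\omega^t)\to\gamma/\gamma=1$ for every horizon, so (1) holds. Under either Definition 1 or Definition 6, therefore,

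$$P(B_t)\le P(B_t\mid\omega^t)=1-P(\{\omega\}\mid\omega^t)\to0.\qquad∎$$

**Remark (the role of choice).** Take $X=\{0,1\}^\infty$ with all subsets as events, and $\epsilon=1/2$. The test just constructed uses no choice and cannot be manipulated with probability $1/4$. Theorem 1 therefore yields a measure $P$ with $P(R^P)>1/2$, and hence $P(B_t)>1/2$ for all $t$. For $S\subseteq\mathbb N$ put

$$\mu(S)=\frac{\lim_t P\big(\bigcup_{s\in S,\ s\ge t}D_s\big)}{\lim_t P(B_t)}.$$

The limits exist by monotonicity. The sets $D_s$ are disjoint, so $\mu$ is a finitely additive probability on all subsets of $\mathbb N$ that vanishes on finite sets. If Zermelo–Fraenkel set theory is consistent, it cannot prove that such a $\mu$ exists, even with the axiom of dependent choice (see Pincus and Solovay (1977)). Thus every proof of Theorem 1 needs some principle beyond these axioms, though not the full logical strength of Zorn's lemma.

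## References

[1] Al-Najjar, N., L. Pomatto and A. Sandroni (2013): "An Economic Model of Induction," *mimeo*, April 23.

[2] Al-Najjar, N., L. Pomatto and A. Sandroni (2014): "Claim Validation," *American Economic Review*, 104(11), 3725-3736.

[3] Aversa, V., and K. P. S. Bhaskara Rao (2002): "Kelley's Theorem from the Duality of LP and Tychonoff's Theorem," *Mathematica Slovaca*, 52(3), 309-314.

[4] Cassese, G. (2019): "Kelley's Theorem and Some Related Results," arXiv:1909.10465.

[5] Couso, I., and S. Moral (2011): "Sets of Desirable Gambles: Conditioning, Representation, and Precise Probabilities," *International Journal of Approximate Reasoning*, 52(7), 1034-1055.

[6] de Cooman, G., and E. Quaeghebeur (2012): "Exchangeability and Sets of Desirable Gambles," *International Journal of Approximate Reasoning*, 53(3), 363-395; arXiv:0911.4727.

[7] Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39(1), 42-47.

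[8] Foster, D., and R. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85(2), 379-390.

[9] Jech, T. (2017): "Measure Algebras," arXiv:1705.01000.

[10] Kannai, Y. (1969): "Countably Additive Measures in Cores of Games," *Journal of Mathematical Analysis and Applications*, 27, 227-240.

[11] Kelley, J. L. (1959): "Measures on Boolean Algebras," *Pacific Journal of Mathematics*, 9(4), 1165-1177.

[12] Larsson, M., A. Ramdas and J. Ruf (2026): "A Complete Characterization of Testable Hypotheses," arXiv:2601.05217.

[13] Lehrer, E. (2001): "Any Inspection is Manipulable," *Econometrica*, 69(5), 1333-1347.

[14] Olszewski, W., and A. Sandroni (2011): "Falsifiability," *American Economic Review*, 101, 788-818.

[15] Pincus, D., and R. Solovay (1977): "Definability of Measures and Ultrafilters," *Journal of Symbolic Logic*, 42(2), 179-190.

[16] Pomatto, L., N. Al-Najjar and A. Sandroni (2014): "Merging and Testing Opinions," *Annals of Statistics*, 42(3), 1003-1028.

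[17] Sandroni, A. (2003): "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, 32(1), 151-159.

[18] Schmeidler, D. (1967): "On Balanced Games with Infinitely Many Players," *mimeo*, Hebrew University of Jerusalem.

[19] Shmaya, E. (2008): "Many Inspections are Manipulable," *Theoretical Economics*, 3, 367-382.

[20] Simons, S. (1970): "Minimal Sublinear Functionals," *Studia Mathematica*, 37, 37-56.
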